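\documentclass[a4paper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}
\usepackage{geometry}

\numberwithin{equation}{section}

\def\e{\epsilon}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\fg{\mathfrak{g}}
\def\fn{\mathfrak{n}}
\def\dil{\mathsf{d}}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On long-time diffusion approximation for nonconvex stochastic gradient descent with degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
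For a general nonconvex loss, error bounds for the diffusion approximation of stochastic gradient descent (SGD) with step size $\eta$ grow exponentially and expire after $O(\eta^{-1}\log\eta^{-1})$ steps, the time scale of the escape from a saddle point. We show that this limitation is real for the classical diffusion, and that a different diffusion removes it. For every real analytic finite sum, in any dimension and from any initial point, SGD in a bounded region can be coupled with a Stratonovich equation so that the two paths stay within $\eta^{1-\e}$ for $n$ steps, with probability at least $1-\eta^{1-\e}\sqrt n$. The approximation thus lasts for almost $\eta^{-2}$ steps. Nothing is assumed about convexity, the critical points, or the rank of the gradient noise. The proof stores the error in Lie brackets of the noise fields and cancels it, before it can grow, by a small change of the Brownian path.
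\end{abstract}

\section{Introduction}\label{intro}

Stochastic gradient descent (SGD) \cite{RM} trains a model by following, at each step, the gradient of the loss on a randomly drawn part of the data. Much of what is believed about its behavior on nonconvex landscapes comes from replacing it by a stochastic differential equation (SDE). It is therefore important to know for how long this replacement is legitimate.

We consider the minimization over $\R^d$ of a finite sum
\begin{gather}
f(x)=\E f_\xi(x)=\sum_{\xi=1}^N p_\xi f_\xi(x).
\end{gather}
With a constant step size $\eta$ and independent indices $\xi_k$ of law $(p_\xi)$, the algorithm reads
\begin{gather}\label{eq:sgd}
X_{k+1}=T_{\xi_k}(X_k),\qquad T_\xi(x):=x-\eta\nabla f_\xi(x).
\end{gather}
In the training of a neural network, for example, $\xi$ runs over the mini-batches of a data set. The covariance $\Sigma(x)$ of $\nabla f_\xi(x)$ then has rank smaller than the number of samples. It is singular everywhere if the network has more parameters than samples, and its rank may change from point to point.

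The classical diffusion approximation \cite{LTE,HLLL} is the It\^o equation
\begin{gather}\label{eq:classical}
dZ=-\nabla\Big(f+\frac\eta4|\nabla f|^2\Big)(Z)\,dt+\sqrt{\eta\Sigma(Z)}\,dW,
\end{gather}
whose weak error at the times $t=k\eta$ is $O(\eta^2)$ on bounded intervals. Building on \cite{FGLLL}, Li and Wang \cite{LW} obtained this rate for all times when $f$ is strongly convex. For nonconvex $f$ their method stops at a time $\beta\log(1/\eta)$, with a constant $\beta$ that cannot be chosen freely. By Kifer's theorem \cite{Kifer}, this is also the order of the time at which an elliptic diffusion leaves a saddle point. They concluded that the approximation could not be used to justify the escape time of SGD, and left that problem open \cite[Section 4.2]{LW}.

Other long-time estimates rely on convexity \cite{BDE,LSZH} or on an attracting manifold of minimizers \cite{LWA}. Pathwise approximations on bounded time windows are proved in \cite{FDD,KW}. Escape from critical points has been analyzed without diffusions, under assumptions on the noise \cite{JNGKJ,Dud}. It was observed in \cite{LSZH} that \eqref{eq:classical} can misjudge the stability of a critical point at a given step size. We know of no diffusion approximation that goes past the logarithmic time scale with no assumption on either the landscape or the noise.

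In fact \eqref{eq:classical} cannot do so, even as $\eta\to0$. We give a quartic loss with eight samples and a strict saddle point that SGD leaves within $\eta^{-1}\log(1/\eta)$ steps, while \eqref{eq:classical} needs the equivalent of at least a constant times $\eta^{-2}$ steps (Proposition \ref{prop:classical}).

In this paper we identify a diffusion that does go past this time scale. Backward error analysis \cite{BG,HLW} writes each map $T_\xi$ as the time-$\eta$ flow of a formal vector field
\begin{gather}\label{eq:V}
V_\xi=\sum_{k\ge0}\eta^kV_{\xi,k}=-\nabla f_\xi-\frac\eta4\nabla|\nabla f_\xi|^2+\cdots .
\end{gather}
SGD then formally solves a differential equation with the fields $V_\xi$, driven by the numbers of times that each index has been drawn. We keep this equation and replace the counts by their Brownian limit. If $V^{(m)}_\xi$ is the sum of the terms $k\le m$ in \eqref{eq:V} and $\bar V^{(m)}=\E V_\xi^{(m)}$, the result is the Stratonovich equation
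\begin{gather}\label{eq:introSDE}
dY=\bar V^{(m)}(Y)\,dt+\sqrt\eta\sum_{\xi=1}^N\sqrt{p_\xi}\,\big(V^{(m)}_\xi-\bar V^{(m)}\big)(Y)\circ dW^\xi .
\end{gather}
For $m=1$ its drift is minus the gradient of the regularized loss $f+\frac\eta4\E|\nabla f_\xi|^2$ of \cite{SDBD}. Our main result is that for real analytic losses and $m$ of order $1/\eta$, as long as SGD stays in a given ball, there is a coupling with
\begin{gather}\label{eq:intromain}
\PP\Big(\max_{k\le n}|X_k-Y_{k\eta}|>\eta^{1-\e}\Big)\le\eta^{1-\e}\sqrt n .
\end{gather}
Here $\e>0$ is arbitrary, $\eta$ is small, and the bound is uniform in the initial point. With high probability, then, the diffusion passes the same saddle points as SGD at the same times and selects the same basin, over almost $\eta^{-2}$ steps. For losses that are only smooth, \eqref{eq:intromain} holds up to any prescribed multiple of $\eta^{-1}\log(1/\eta)$ steps, with a fixed $m$. The accuracy, the failure probability on the escape time scale, and the horizon $\eta^{-2}$ are each optimal for \eqref{eq:introSDE} up to the loss of $\e$ in the exponents.

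The exponential growth of errors is avoided as follows. Up to the truncation of \eqref{eq:V}, every discrepancy between the two processes lies along iterated Lie brackets that contain a noise field. The Brownian motion can reach these directions, however degenerate $\Sigma$ is. We cut time into blocks and cancel the discrepancy created in one block by shifting the Brownian path in the next, at a small cost in relative entropy. Analyticity ensures that finitely many brackets are enough.

Several ingredients have a history. Paying for an error with a change of measure is the principle of asymptotic coupling \cite{Hairer} and of shifted composition \cite{AC}. Couplings that look into the future are known to be effective for hypoelliptic diffusions \cite{BGM}. Iterated integrals were coupled for numerical purposes in \cite{Davie,FL}. Finite generation of brackets is the UFG condition of Kusuoka and Stroock \cite{KS}; we need a version of it for the divergent series \eqref{eq:V}.

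Section \ref{sec:setup} contains the assumptions, the estimates on the modified fields and the coupling on one block. The main theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:disc} treats the escape from saddle points, the failure of \eqref{eq:classical}, and sharpness.

\section{Setup and auxiliary results}\label{sec:setup}

This section has two independent parts. Lemmas \ref{lmm:bea} and \ref{lmm:ufg} are deterministic and concern the modified fields. Lemma \ref{lmm:kmt} and Proposition \ref{prop:block} concern only the driving paths and do not involve the losses.

\begin{assumption}\label{ass}
The index $\xi$ takes $N\ge2$ values, with probabilities $p_\xi>0$, and one of the following holds.
\begin{itemize}
\item[(A)] Each $f_\xi$ is real analytic on $\R^d$.
\item[(S)] Each $f_\xi$ is $C^\infty$ on $\R^d$, and the truncation order $m\ge1$ is fixed.
\end{itemize}
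\end{assumption}

We fix $R>0$, write $\cB_R$ for the closed ball of radius $R$ about the origin, and let $\tau_R$ be the first $k$ with $X_k\notin\cB_R$. Constants may depend on the losses, on $(p_\xi)$ and on $R$. In case (S) they may also depend on $m$. In case (A) they do not, and $m\geq1$ may vary with $\eta$.

\begin{remark}
Case (A) covers networks with analytic activations (tanh, sigmoid, softplus, GELU) under the square or cross-entropy loss, as well as matrix and tensor factorization. The $f_\xi$ may coincide, so gradient descent is included.
\end{remark}

\begin{remark}\label{rmk:conf}
If $x\cdot\nabla f_\xi(x)>0$ for $|x|=R$ and all $\xi$, then $T_\xi(\cB_R)\subset\cB_R$ for small $\eta$, and $\tau_R=\infty$. The confinement condition of \cite{LW} implies this for all large $R$.
\end{remark}

The series \eqref{eq:V} is $\eta^{-1}\log T_\xi^*$, where the operator $T_\xi^*\varphi=\varphi\circ T_\xi$ is expanded in powers of $\eta$. Equivalently, for every $m$, the time-$\eta$ flow $\exp(\eta V^{(m)}_\xi)$ agrees with $T_\xi$ up to $O(\eta^{m+2})$. In case (A), by \cite[Theorem IX.7.5]{HLW}, there is a complex neighborhood of $\cB_{R+4}$ on which all $V_{\xi,k}$ are holomorphic and
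\begin{gather}\label{eq:gevrey}
|V_{\xi,k}|\le C^{k+1}k!,\qquad k\ge0 .
\end{gather}
For a constant $C_1\ge1$, large enough for the next two lemmas, we assume from now on that
\begin{gather}\label{eq:omega}
C_1m\eta\le\tfrac12,\qquad\text{and we set}\qquad \omega:=(C_1m\eta)^{m+1}.
\end{gather}

\begin{lemma}\label{lmm:bea}
For every $k$ we have $\|V^{(m)}_\xi+\nabla f_\xi\|_{C^k(\cB_{R+4})}\le C(k)\eta$. Moreover,
\[
\sup_{\cB_{R+2}}\big|T_\xi-\exp(\eta V^{(m)}_\xi)\big|\le\eta\,\omega .
\]
\end{lemma}

\begin{proof}
In case (S) this is Taylor's formula. In case (A), the first claim follows from \eqref{eq:gevrey}, the bound $k!\le m^{k-1}$ for $1\le k\le m$, and Cauchy's estimates. The same bounds show that $V^{(m)}_\xi$ is bounded on the complex neighborhood, uniformly in $m$, for complex $\eta$ with $|\eta|\le c/m$. If $c$ is small, the function $\eta^{-1}(T_\xi(x)-\exp(\eta V_\xi^{(m)})(x))$ is therefore holomorphic and uniformly bounded on this disc. It vanishes to order $m+1$ at $\eta=0$, so the Schwarz lemma gives the second claim.
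\end{proof}

We now fix the form of the SDE. Let $r=N-1$, and let $\zeta^0=1,\zeta^1,\dots,\zeta^r$ be an orthonormal basis of the functions of $\xi$ in $L^2(p)$. The vector $\zeta_\xi=(\zeta^1_\xi,\dots,\zeta^r_\xi)$ is centered, has identity covariance, and determines $\xi$. Take a smooth cutoff $\chi$, supported in $\cB_{R+4}$ and equal to one near $\cB_{R+3}$, and put
\[
U_a:=\chi\,\E\big[\zeta^a_\xi V^{(m)}_\xi\big],\quad 0\le a\le r,\qquad\text{so that}\qquad \chi V^{(m)}_\xi=U_0+\sum_{a=1}^r\zeta_\xi^aU_a .
\]
Our diffusion is
\begin{gather}\label{eq:SDE}
dY=U_0(Y)\,dt+\sqrt\eta\sum_{a=1}^rU_a(Y)\circ dW^a .
\end{gather}
On $\cB_{R+3}$ it has the same generator as \eqref{eq:introSDE}, namely $\bar V^{(m)}+\frac\eta2\E(V_\xi^{(m)}-\bar V^{(m)})^2$.

\begin{remark}
The coefficients of this generator differ from those of the generator of \eqref{eq:classical} by $O(\eta^2)$. Indeed, up to $O(\eta^2)$ the It\^o correction is $\frac\eta4\nabla\E|\nabla f_\xi-\nabla f|^2$, and it turns $-\frac\eta4\nabla\E|\nabla f_\xi|^2$ into $-\frac\eta4\nabla|\nabla f|^2$. The two equations are thus indistinguishable at the level of second order weak accuracy.
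\end{remark}

For a word $\alpha=(\alpha_1,\dots,\alpha_k)$ in the letters $0,\dots,r$, write $|\alpha|=k$ and $U_\alpha=[U_{\alpha_1},[U_{\alpha_2},\dots,U_{\alpha_k}]]$, where $[U,V]=DV\,U-DU\,V$. The next lemma says that long brackets are combinations of short ones, up to an error of size $\omega$. The coefficients stay bounded even where the rank of the brackets drops.

\begin{lemma}\label{lmm:ufg}
In case (A) there is an integer $\ell_0\ge2$ such that, for every word $\beta$ with $|\beta|>\ell_0$,
\begin{gather}\label{eq:ufg}
U_\beta=\sum_{2\le|\alpha|\le\ell_0}c_{\beta\alpha}U_\alpha+H_\beta\qquad\text{on }\cB_{R+3},
\end{gather}
with $\|c_{\beta\alpha}\|_{C^k}\le C(\beta,k)$ and $\|H_\beta\|_{C^k}\le C(\beta,k)\,\omega$ for every $k$.
\end{lemma}

\begin{proof}
Fix $x_0\in\cB_{R+3}$. Let $\mathcal O$ be the Noetherian ring of holomorphic germs at $x_0$. Let $\mathcal R$ be the ring of formal series $\sum u_k\eta^k$ whose coefficients are holomorphic on a common neighborhood of $x_0$ and satisfy $|u_k|\le C^{k+1}k!$ there. The neighborhood and $C$ may depend on the series. This ring is closed under differentiation in $x$.

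{\bf Step 1:} Every submodule $\mathcal M$ of $\mathcal R^d$ is finitely generated.

Let $M_k\subset\mathcal O^d$ consist of the coefficients of $\eta^k$ in those elements of $\mathcal M$ whose lower coefficients vanish. These $\mathcal O$-modules increase with $k$, so they are constant from some $k_0$ on. For each $k\le k_0$ choose finitely many such elements whose coefficients generate $M_k$. We claim that the chosen elements generate $\mathcal M$.

Let $u\in\mathcal M$. After subtracting an $\mathcal O$-combination of them, we may assume $u=\eta^{k_0}\sum u_k\eta^k$. Let $F=\eta^{k_0}\sum F_k\eta^k$ be the matrix whose columns are the elements chosen for $k_0$. The equation $u=F\sum c_k\eta^k$ means
\begin{gather}\label{eq:division}
F_0c_k=u_k-\sum_{i<k}F_{k-i}c_i,\qquad k\ge0 .
\end{gather}
Once $c_0,\dots,c_{k-1}$ are found, the right side is the coefficient of $\eta^{k_0+k}$ in $u-F\sum_{i<k}c_i\eta^i\in\mathcal M$, whose lower coefficients vanish. It therefore lies in $M_{k_0+k}=M_{k_0}$, which is generated by the columns of $F_0$.

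We use Cartan's theorem on privileged neighborhoods \cite[Section II.D]{GR}. It gives arbitrarily small compact neighborhoods $\mathbb D$ of $x_0$ in $\mathbb C^d$, each with a constant $K$, with the following property. Every $v$ holomorphic on $\mathbb D$ whose germ lies in the module generated by the columns of $F_0$ can be written $v=F_0c$, with $c$ holomorphic on $\mathbb D$ and $\sup_{\mathbb D}|c|\le K\sup_{\mathbb D}|v|$.

Since $(k+k_0)!\le2^{k+k_0}k_0!\,k!$, we can choose $\mathbb D$ and $C$ so that $|u_k|,|F_k|\le C^{k+1}k!$ on $\mathbb D$. Solve \eqref{eq:division} by Cartan's theorem and put $b_k=\sup_{\mathbb D}|c_k|/(C^kk!)$. From $i!\,(k-i)!\le k!$ we get $b_k\le KC(1+\sum_{i<k}b_i)$. So $b_k$ grows at most geometrically, and $\sum c_k\eta^k$ has entries in $\mathcal R$.

{\bf Step 2:} Truncation.

By \eqref{eq:gevrey}, the formal fields $\E[\zeta^a_\xi V_\xi]$ and their brackets belong to $\mathcal R^d$. By Step 1, the module generated by the brackets of length at least two is generated by those of length between $2$ and some $\ell(x_0)$. In particular, each of the finitely many formal brackets of length $\ell(x_0)+1$ is an $\mathcal R$-combination of these.

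Truncation at order $m$ commutes with differentiation. For given $u,v\in\mathcal R$ and small $m\eta$, the truncations $u^{(m)},v^{(m)}$ are uniformly bounded on a complex neighborhood of $x_0$, and there
\[
|u^{(m)}v^{(m)}-(uv)^{(m)}|\le\sum_{i,j\le m,\ i+j>m}C^2(Cm\eta)^{i+j}\le(C'm\eta)^{m+1}.
\]
Apply this to the finitely many products in the formal identities, take real parts, and use Cauchy's estimates. For $C_1$ large we obtain \eqref{eq:ufg}, with $\ell(x_0)$ in place of $\ell_0$, for $|\beta|=\ell(x_0)+1$ on a real neighborhood of $x_0$. The identity $[U_a,cU_\alpha]=(U_ac)U_\alpha+c[U_a,U_\alpha]$ extends it by induction to all longer words, on the same neighborhood. Finally, cover $\cB_{R+3}$ by finitely many such neighborhoods, let $\ell_0$ be the largest $\ell(x_0)$, and use a partition of unity.
\end{proof}

We turn to the driving paths. Fix $\ell\ge2$, and let $\fg$ be the free nilpotent Lie algebra of step $\ell$ on generators $e_0,\dots,e_r$. Give it an inner product for which brackets of different lengths are orthogonal. Let $\fn$ be the ideal generated by $e_1,\dots,e_r$. It is spanned by these vectors and by $[\fg,\fg]$, and $\fg=\R e_0\oplus\fn$. In logarithmic coordinates, the operations of the group $G=\exp\fg$ are polynomial.

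The \emph{signature} $\Sig(c)\in G$ of a Lipschitz path $c$ in $\fg$ is the end point of the solution of $dg=g\,dc$ started at the identity. Concatenation of paths multiplies signatures, and reversal inverts them. We identify $\R^r$ with the span of $e_1,\dots,e_r$. For a path $w$ in $\R^r$ we put $\hat w_t=te_0+w_t$, and we write $\Sig_I(w)=\Sig(\hat w|_I)$ and $\Sig_t(w)=\Sig_{[0,t]}(w)$.

Let $\|c\|$ denote the homogeneous $\frac52$-variation norm of a path together with its area. We use three standard facts about geometric rough paths \cite[Chapters 9, 10, 13 and 17]{FV}.
\begin{itemize}
\item[(R1)] Iterated integrals of order $k$ are bounded by $C(k)\|c\|^k$. Signatures, translations by Lipschitz paths, and solutions of equations with $C^3_b$ fields extend continuously from Lipschitz paths to geometric rough paths. For a Lipschitz path $h$ of length $\len(h)$ we have $\|c+h\|\le C(\|c\|+\len(h))$.
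\item[(R2)] If $\|c\|$, $\|F\|_{C^3}$ and $\|\tilde F\|_{C^3}$ are at most $K$, the solutions of $dz=F(z)\,dc$ and $d\tilde z=\tilde F(\tilde z)\,dc$ with the same initial value satisfy $\sup|z-\tilde z|\le C(K)\|F-\tilde F\|_{C^2}$.
\item[(R3)] The dyadic polygonal approximations of a Brownian motion $B$ on $[0,1]$ converge almost surely as rough paths. The norm $\|B\|$ has Gaussian tails, and equations driven by the limit are Stratonovich equations.
\end{itemize}
A random path whose law is absolutely continuous with respect to Wiener measure is lifted by the same polygonal limit.

Let $L$ be a large power of two. We write $A\lesssim A'$ for $A\le C(\log L)^CA'$. The \emph{walk} $S$ is the polygonal path on $[0,1]$ whose increments over the $L$ cells of length $1/L$ are independent copies of $\zeta_\xi/\sqrt L$. The multiples of $1/L$ are called grid times. We first show that the Koml\'os--Major--Tusn\'ady rate holds for the whole signature, up to logarithms.

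\begin{lemma}\label{lmm:kmt}
There is a coupling of $S$ with a Brownian motion $B$ such that, with probability at least $1-L^{-11}$, we have $\|S\|+\|B\|\lesssim1$ and
\[
|\log\Sig_t(S)-\log\Sig_t(B)|\lesssim L^{-1/2}\qquad\text{for all grid times }t .
\]
\end{lemma}

\begin{proof}
Zaitsev's theorem for bounded independent vectors \cite{Zaitsev} gives a coupling for which $|S_t-B_t|\le CL^{-1/2}\log L$ at all grid times, with probability at least $1-L^{-12}$. We randomize it. The cells are the leaves of the binary tree of dyadic intervals. At each inner node toss an independent fair coin, and on heads exchange the two subtrees, in both paths at once. This permutes the increments over the cells. These are independent and identically distributed for each path, so neither marginal law changes. Dyadic intervals are carried to dyadic intervals and keep their total increments.

Give $e_0$ weight two and $e_1,\dots,e_r$ weight one. For a dyadic interval $I$ with $|I|\ge1/L$, let $z^S_k(I)$ and $z^B_k(I)$ be the parts of weight $k$ of $\log\Sig_I(S)$ and $\log\Sig_I(B)$. Each bound below holds for all $I$ simultaneously, outside an event of probability $O(L^{-12})$. By scaling, (R1) and (R3), $|z_k^B(I)|\lesssim|I|^{k/2}$. We prove by induction on $k\le 2\ell$ that
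\begin{gather}\label{eq:dk}
d_k(I):=|z^S_k(I)-z^B_k(I)|\lesssim L^{-1/2}|I|^{(k-1)/2}.
\end{gather}
Note that \eqref{eq:dk} implies $|z_k^S(I)|\lesssim|I|^{k/2}$. For a cell, \eqref{eq:dk} holds because both terms are $\lesssim L^{-k/2}$. For $k=1$ it is Zaitsev's bound.

For $k=2$, the Baker--Campbell--Hausdorff formula gives, for either path,
\[
z_2(I)=|I|e_0+\sum_{\text{cells in }I}(\text{area over the cell})+\frac12\sum_{J\subset I}[z_1(J^-),z_1(J^+)],
\]
where $J$ runs over the inner nodes and $J^\pm$ are its halves. The areas over the cells vanish for $S$. For $B$ they are independent, centered and subexponential at scale $1/L$, so their sum is $\lesssim L^{-1/2}|I|^{1/2}$. The bracket at $J$ differs between the two paths by $\lesssim L^{-1/2}|J|^{1/2}$. The coin at $J$ changes the sign of this difference, and no other coin affects it. Hoeffding's inequality, applied conditionally on the original coupling, bounds the sum of these differences by $\lesssim L^{-1/2}(\sum_{J\subset I}|J|)^{1/2}\lesssim L^{-1/2}|I|^{1/2}$.

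For $k\ge3$ no cancellation is needed. The difference $z_k(I)-z_k(I^-)-z_k(I^+)$ is a polynomial of total weight $k$ in the $z_j(I^\pm)$ with $j<k$. By induction, its values for the two paths differ by $\lesssim L^{-1/2}|I|^{(k-1)/2}$. Summing over the subtree of $I$, cells included, gives \eqref{eq:dk}, because
\[
\sum_{J\subset I}|J|^{(k-1)/2}\le(1+\log_2L)\,|I|^{(k-1)/2}.
\]

For a grid time $t$, the interval $[0,t]$ is a union of at most $\log_2L$ dyadic intervals. The logarithm of the product of their signatures is a polynomial of degree at most $\ell$ with $\lesssim1$ terms, and the stated estimate follows. Finally, the increment and the area of $S$ over any dyadic $I$ are $\lesssim|I|^{1/2}$ and $\lesssim|I|$; inside a cell this holds by linearity. Chaining gives $\|S\|\lesssim1$, and $\|B\|\lesssim1$ by (R3).
\end{proof}

The following proposition is the main probabilistic tool. It removes a discrepancy $\theta$ inherited from the past within a single block. What remains at the end of the block has the size of the error in Lemma \ref{lmm:kmt}, whatever $\theta$ was.

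\begin{proposition}\label{prop:block}
Fix $\ell$ and $\nu\in(0,\frac1{20})$, and let $L$ be large. For each $\theta\in\fn$ with $|\theta|\le L^{-1/2+\nu}$ there is a pair of random paths $(S,W)$, with law depending measurably on $\theta$, such that:
\begin{itemize}
\item[(i)] $S$ is the walk. The relative entropy of the law of $W$ with respect to Wiener measure is at most $L^{-1+7\nu}$, and it is zero if $\theta=0$.
\item[(ii)] With probability at least $1-L^{-10}$ we have $\|S\|+\|W\|\lesssim1$, and the elements
\[
\theta_t:=\log\big(\Sig_t(S)^{-1}e^{\theta}\Sig_t(W)\big)\in\fn
\]
satisfy $|\theta_t|\lesssim L^{-1/2+2\nu}$ at all grid times, and $|\theta_1|\lesssim L^{-1/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $(S,B)$ from Lemma \ref{lmm:kmt}. Divide $[0,1]$ into $J$ equal intervals, where the integer $J$ will not depend on $L$. Let $\mathbf z=(z_1,\dots,z_J)$ be the logarithms of the signatures of $B$ over them. For $u\in(\R^r)^J$, let $h^u$ be the polygonal path with slope $u_j$ on the $j$th interval. Adding $h^u$ to $B$ replaces $z_j$ by $\phi_{u_j}z_j$, where $\phi_v$ is the automorphism of $\fg$ that sends $e_0$ to $e_0+v$ and fixes the other generators. Hence
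\[
P(\mathbf z,u):=\log\big(\Sig_1(B+h^u)\Sig_1(B)^{-1}\big)\in\fn
\]
is a polynomial, and $P(\mathbf z,0)=0$. With $g_t=\Sig_t(B)$, its derivative $M=\partial_uP(\mathbf z,0)$ is
\[
Mu=\int_0^1\Ad_{g_t}\dot h^u_t\,dt .
\]
We regard $M$ as a map into $\fn$ and put $\Gamma_J(\mathbf z)=\det MM^T$.

{\bf Step 1:} For a suitable $J$, $\PP(\Gamma_J\le2L^{-\nu})\le L^{-11}$.

Almost surely the vectors $\Ad_{g_t}e_a$, with $t\le1$ and $a\ge1$, span $\fn$. We recall the classical argument (see \cite[Section 2.3]{Nualart}). By Blumenthal's law, the span of those with time at most $t$ equals a deterministic space for $0<t<\tau$, where $\tau$ is a positive stopping time. Let $\varphi$ be a linear form vanishing on this space. Consider the space of those $v$ for which, almost surely, $\varphi(\Ad_{g_t}v)=0$ on $[0,\tau)$. It contains $e_1,\dots,e_r$. We have
\[
d\Ad_{g_t}v=\Ad_{g_t}\Big([e_0,v]+\frac12\sum_{a\ge1}[e_a,[e_a,v]]\Big)dt+\sum_{a\ge1}\Ad_{g_t}[e_a,v]\,dB^a .
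\]
The martingale part shows that this space is stable under bracketing with $e_1,\dots,e_r$, and the drift then shows the same for $e_0$. So it contains $\fn$, and setting $t=0$ gives $\varphi|_\fn=0$.

By continuity in $t$, there is then a $J_0$ such that $\Gamma_{J_0}>0$ with positive probability. This random variable lies in a finite sum of Wiener chaoses. The Carbery--Wright inequality \cite{CW} states that $\PP(|F|\le s\|F\|_{L^2})\le Cks^{1/k}$ for a Gaussian polynomial $F\neq0$ of degree $k$, in any dimension, and it passes to $L^2$ limits. Thus $\PP(\Gamma_{J_0}\le s)\le Cs^{\gamma}$ for some $\gamma>0$.

Take $J=qJ_0$, and group the intervals into $q$ consecutive pieces. Then
\[
MM^T=\sum_{i=0}^{q-1}\Ad_{g_{i/q}}M_iM_i^T\Ad_{g_{i/q}}^T,
\]
where $M_i$ is the analogous matrix for the increments of $B$ on the $i$th piece. Since $\Ad_g$ is unipotent, $\Gamma_J\ge\max_i\det M_iM_i^T$. These determinants are independent, and by Brownian scaling each is distributed as a positive constant times $\Gamma_{J_0}$. So $\PP(\Gamma_J\le s)\le C(q)s^{q\gamma}$, and it suffices to take $q\gamma\nu\ge12$.

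{\bf Step 2:} The shift, and the proof of (ii).

Let $\rho$ be a power of $\log L$ such that $|\mathbf z|\le\rho$ on the event of Lemma \ref{lmm:kmt}. Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Define
\[
u(\mathbf z):=-\psi(L^\nu\Gamma_J)\big(1-\psi(|\mathbf z|/\rho)\big)\,M^T(MM^T)^{-1}\theta,\qquad W:=B+h^{u(\mathbf z)} .
\]
By Cramer's rule, for all $\mathbf z$,
\begin{gather}\label{eq:ubound}
|u|\lesssim L^{-1/2+2\nu},\qquad|\nabla_{\mathbf z}u|\lesssim L^{-1/2+3\nu}.
\end{gather}
Work on the intersection of the event of Lemma \ref{lmm:kmt} with $\{\Gamma_J>2L^{-\nu}\}$. There $\|W\|\lesssim1$ by (R1). The signature $\Sig_t(W)$ is obtained from $\Sig_t(B)$ by applying the $\phi_{u_j}$ to at most $J$ factors, each with logarithm $\lesssim1$. Hence $|\theta_t|\lesssim L^{-1/2}+|\theta|+|u|\lesssim L^{-1/2+2\nu}$. We have $\theta_t\in\fn$ because the $e_0$ components cancel. Moreover $Mu=-\theta$ on this event, so $|P(\mathbf z,u)+\theta|\lesssim|u|^2$. It follows that
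\[
e^\theta\Sig_1(W)=e^{\theta'}\Sig_1(B),\qquad|\theta'|\lesssim L^{-1+4\nu},
\]
and Lemma \ref{lmm:kmt} gives $|\theta_1|\lesssim L^{-1/2}$.

{\bf Step 3:} The entropy.

Condition on the bridges of $B$ over the $J$ intervals; the shift does not change them. The vector $y$ of slopes of $B$ is Gaussian with covariance $J$ times the identity, and the shift acts by $y\mapsto y+u$. Since $\phi_{v+v'}=\phi_v\phi_{v'}$, the derivative $\partial\mathbf z/\partial y$ is linear in $\mathbf z$. As $u$ vanishes for $|\mathbf z|\ge2\rho$, \eqref{eq:ubound} gives $|\nabla_yu|\lesssim L^{-1/2+3\nu}$ everywhere. So $y\mapsto y+u$ is a diffeomorphism. By a change of variables and Gaussian integration by parts, the relative entropy is
\[
\E\Big[\frac{2y\cdot u+|u|^2}{2J}-\log\det(I+\nabla_yu)\Big]
=\E\Big[\frac{|u|^2}{2J}+\tr\nabla_yu-\log\det(I+\nabla_yu)\Big].
\]
This is at most $C\,\E(|u|^2+|\nabla_yu|^2)\lesssim L^{-1+6\nu}$, which proves (i).
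\end{proof}

\section{Main theorem: diffusion approximation past the logarithmic time}\label{sec:main}

Fix $\lambda>0$ such that $\nabla^2f+\lambda I$ is positive definite on $\cB_{R+2}$. This bounds the rate at which the gradient flow separates nearby points.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds. There is a constant $C_0$, and for each $\e\in(0,\frac12)$ there is $\eta_0>0$, with the following property. Let $\eta\le\eta_0$ and $x\in\cB_R$, and let $m,n\ge1$ satisfy
\[
\cE:=(C_0m\eta)^{m+1}e^{\lambda n\eta}\le1 .
\]
Then the SGD \eqref{eq:sgd} and the diffusion \eqref{eq:SDE}, both started at $x$, can be coupled so that
\begin{gather}\label{eq:main}
\PP\Big(\max_{k\le n\wedge\tau_R}|X_k-Y_{k\eta}|>\eta^{1-\e}+\cE\Big)\le\eta^{1-\e}\sqrt n .
\end{gather}
\end{theorem}

The only term that grows exponentially is $\cE$. It comes from the truncation of \eqref{eq:V}, is present without noise, and is made small by the choice of $m$.

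\begin{corollary}\label{cor:main}
For each $\e\in(0,\frac12)$, all small $\eta$ and all $x\in\cB_R$, there is a coupling with
\[
\PP\Big(\max_{k\le n\wedge\tau_R}|X_k-Y_{k\eta}|>\eta^{1-\e}\Big)\le\eta^{1-\e}\sqrt n
\]
in each of the following situations.
\begin{itemize}
\item[(i)] The losses are real analytic, $m=\lfloor(eC_0\eta)^{-1}\rfloor$, and $n\ge1$ is arbitrary.
\item[(ii)] The losses are smooth, $K>0$ and $m\ge\lambda K$ are fixed, and $n\le K\eta^{-1}\log(1/\eta)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) the claim is empty unless $n\le\eta^{-2+2\e}$, and then $\cE\le\exp(-(eC_0\eta)^{-1}+\lambda\eta^{-1+2\e})\le\eta$. In (ii), $\cE\le C\eta$. Apply the theorem with $\e/2$.
\end{proof}

To prepare the proof of the theorem, put $\nu=\e/10$, and choose the block length $L$, a power of two, so that
\[
\delta:=L\eta\in[\eta^\nu,2\eta^\nu].\qquad\text{Set}\qquad\sigma:=\sqrt{\eta\delta}=\eta\sqrt L=\delta L^{-1/2}.
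\]
Thus $\delta$ is the duration of a block and $\sigma$ is the size of the noise over it. Choose the step $\ell$ of $\fg$ so that $\nu\ell\ge\ell_0+3$ in case (A), and $\nu\ell\ge m+4$ in case (S).

Let $\Phi$ be the homomorphism from the free Lie algebra to vector fields defined by $\Phi(e_0)=\delta U_0$ and $\Phi(e_a)=\sigma U_a$ for $a\ge1$. Restricted to brackets of length at most $\ell$, it is a linear map on $\fg$. By Lemma \ref{lmm:bea},
\begin{gather}\label{eq:Phibound}
\|\Phi(v)\|_{C^4}\le C\delta|v|\quad(v\in\fg),\qquad\|\Phi(v)\|_{C^4}\le C\sigma|v|\quad(v\in\fn).
\end{gather}
For a geometric rough path $c$ in $\fg$, let $\Psi_c(x)$ be the end point of the solution of $dx_t=\Phi(dc_t)(x_t)$ started at $x$. For a path $w$ in $\R^r$, write $\Psi^w_t$ for $\Psi_c$ with $c=\hat w|_{[0,t]}$. If $w$ is a Brownian motion, $\Psi_t^w$ is the flow of \eqref{eq:SDE} over time $\delta t$. If $w$ is the walk, $\Psi^w_{k/L}$ is a composition of $k$ maps $\exp(\eta\chi V^{(m)}_\xi)$.

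The map $\Phi$ is nearly a homomorphism on $\fg$. More precisely, for $u,v\in\fg$ and $x\in\cB_{R+2}$,
\begin{gather}\label{eq:structure}
[\Phi(u),\Phi(v)](x)=\Phi\big([u,v]+A_x(u,v)\big)(x)+H_x(u,v),
\end{gather}
where $A_x$ and $H_x$ are bilinear, with values in $\fn$ and $\R^d$, and as functions of $x$ satisfy
\begin{gather}\label{eq:AH}
\|A\|_{C^3(\R^d)}\le\eta^2,\qquad\|H\|_{C^3(\R^d)}\le\eta^2\omega .
\end{gather}
Indeed, for basis vectors $u,v$, the field $[\Phi(u),\Phi(v)]-\Phi([u,v])$ is a combination of the $U_\beta$ with $\ell<|\beta|\le2\ell$, with constant coefficients of size $O(\delta^{\ell+1})$. In case (S) we put all of it in $H$. In case (A) we apply Lemma \ref{lmm:ufg}. Since $\delta\ge\sigma\ge\eta$, each $U_\alpha$ with $2\le|\alpha|\le\ell_0$ equals $\Phi(v)$ for some $v\in\fn$ with $|v|\le C\eta^{-\ell_0}$. The choice of $\ell$ now gives \eqref{eq:AH} for small $\eta$, after a cutoff outside $\cB_{R+2}$.

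The next lemma shows that a long path with a small signature can be replaced by a short path in $\fn$, at almost no cost.

\begin{lemma}\label{lmm:homotopy}
The following hold for small $\eta$.
\begin{itemize}
\item[(i)] Let $x\in\cB_{R+1}$. Let $c$ be a geometric rough path in $\fg$ with $\|c\|\lesssim1$ and $\Sig(c)=e^\theta$, where $\theta\in\fn$ and $|\theta|\le1$. Then there is a $C^1$ path $a$ in $\fn$, depending measurably on $(x,c)$, with
\[
\len(a)\le C|\theta|+\eta,\qquad|\Psi_c(x)-\Psi_a(x)|\le\eta\,\omega .
\]
\item[(ii)] If $w$ is a geometric rough path in $\R^r$ with $\|w\|\lesssim1$, then $\Psi_t^w$ is $e^{\lambda\delta}$-Lipschitz on $\cB_{R+2}$ for $t\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\dil_s$ be the endomorphism of $\fg$ that multiplies brackets of length $k$ by $s^k$. For $s\in[0,1]$ put $c^s=\dil_sc$, and consider the system
\begin{gather}\label{eq:system}
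\begin{split}
dx_t&=\Phi(dc^s_t)(x_t),\\
dv_t&=d\,\partial_sc^s_t-[dc^s_t,v_t]-A_{x_t}(dc^s_t,v_t),\\
db_t&=D\Phi(dc^s_t)(x_t)\,b_t-H_{x_t}(dc^s_t,v_t),
\end{split}
\end{gather}
started at $(x,0,0)\in\R^d\times\fg\times\R^d$. Both $c^s$ and $\partial_sc^s$ are linear images of $c$, so this is an equation driven by $c$. Let $(\gamma(s),v(s),b(s))$ be its end point. It is continuous in $s$, with $\gamma(0)=x$ and $\gamma(1)=\Psi_c(x)$.

We first estimate the solution. If $A$ is replaced by zero, the second equation is solved by $\bar v_t=(g^s_t)^{-1}\partial_sg^s_t$, where $g_t^s$ is the signature of $c^s$ up to time $t$. Its end point is
\[
\bar v(s)=e^{-\dil_s\theta}\,\partial_se^{\dil_s\theta},\qquad\text{so}\qquad|\bar v(s)|\le C|\theta| .
\]
Let $\rho=1+\|c\|$, and rewrite \eqref{eq:system} with the driver $\dil_{1/\rho}c$ and the unknown $\dil_{1/\rho}v$. The driver now has bounded norm, the first two terms of the second equation keep their form, and the norms of $\Phi$, $A$ and $H$ grow by at most $\rho^{2\ell}\lesssim1$. By (R1) the rescaled $\bar v_t$ is bounded by a constant. We may therefore cut the fields off outside a large fixed ball in the last two variables and apply (R2); the resulting bounds show that the cutoff is never reached. Compare the first equation with $\Phi=0$, the first two with $A=0$, and all three with $H=0$. By \eqref{eq:Phibound} and \eqref{eq:AH} this gives
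\begin{gather}\label{eq:sysbounds}
|x_t-x|\lesssim\delta,\qquad|v_t-\bar v_t|\lesssim\eta^2,\qquad|b_t|\lesssim\eta^2\omega .
\end{gather}
In particular $x_t$ stays in $\cB_{R+2}$. Also $v(s)\in\fn$, because brackets and $A$ take values in $\fn$, and the total increment of $c$ has the same $e_0$ component as $\theta$, namely zero.

Suppose for the moment that $c$ is Lipschitz, and put $y_t=\Phi(v_t)(x_t)+b_t$. By \eqref{eq:system} and \eqref{eq:structure},
\begin{align*}
dy_t&=\Phi(d\,\partial_sc^s_t)-[\Phi(dc^s_t),\Phi(v_t)]+D\Phi(v_t)\,\Phi(dc^s_t)+D\Phi(dc^s_t)\,b_t\\
&=\Phi(d\,\partial_sc^s_t)+D\Phi(dc^s_t)\,y_t ,
\end{align*}
where all fields are evaluated at $x_t$. This is the variational equation for $\partial_sx_t$, and the initial values agree. So $y_t=\partial_sx_t$, and
\[
\gamma(s)=x+\int_0^s\big(\Phi(v(s'))(\gamma(s'))+b(s')\big)\,ds' .
\]
By (R1) this identity extends to geometric rough paths. Now take $a(s)=\int_0^sv(s')\,ds'$. The bound on its length follows from \eqref{eq:sysbounds}, and Gr\"onwall's inequality gives $|\gamma(1)-\Psi_a(x)|\le C\sup|b|\le\eta\omega$.

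(ii) Let $\rho=1+\|w\|$. Write the equation for the flow and for its derivative along a unit vector with the driver $(t,w_t/\rho)$. The fields that multiply $dw/\rho$ have size $O(\sigma\rho)$. By (R2), with a cutoff as above, $D\Psi^w_t$ is within $C\sigma\rho=o(\delta)$ of the derivative of the flow of $\delta U_0$. By Lemma \ref{lmm:bea} and the choice of $\lambda$, the latter has norm at most $e^{\lambda'\delta}$ on $\cB_{R+2}$, for a fixed $\lambda'\in(0,\lambda)$. The claim follows since the ball is convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $C_0=C_1\max(2,10/\lambda)$, so that $\cE\le1$ implies \eqref{eq:omega}. We may assume $n\le\eta^{-2}$, since otherwise \eqref{eq:main} is trivial.

{\bf Step 1:} Construction.

We construct pairs $(S^j,W^j)$ for $0\le j<\lceil n/L\rceil$, one after another. The walk $S^j$ supplies the indices for the $j$th block of $L$ steps of SGD. The path $W^j$ drives a process $\tilde Y$, defined by $\tilde Y_0=x$ and $\tilde Y_{(j+t)\delta}=\Psi^{W^j}_t(\tilde Y_{j\delta})$. At the start of block $j$ we hold a $C^1$ path $a_j$ in $\fn$, determined by the earlier blocks, with
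\begin{gather}\label{eq:len}
\len(a_j)\le\tfrac12L^{-1/2+\nu}.
\end{gather}
It records the discrepancy between the two processes, up to the residual
\[
\Delta_j:=|\tilde Y_{j\delta}-\Psi_{a_j}(X_{jL})| .
\]
The path $a_0$ is constant, and $\Delta_0=0$.

By \eqref{eq:len}, the element $\theta=\log\Sig(a_j)$ of $\fn$ satisfies $|\theta|\le L^{-1/2+\nu}$. Given the past, draw $(S^j,W^j)$ from Proposition \ref{prop:block} with this $\theta$. Call the block good if the event in part (ii) of that proposition occurs. After a block that is not good, or once SGD has left $\cB_R$, use $\theta=0$ for all later blocks. In every case $S^j$ is a walk independent of the past, so $X$ has the law of SGD.

{\bf Step 2:} The error on good blocks.

Suppose that the blocks $0,\dots,j$ are good, that $jL<\tau_R$, and that $\Delta_j\le1$. Let $t=i/L$ with $1\le i\le L$, and put $k=jL+i$ and $\tilde x=\Psi^{S^j}_t(X_{jL})$. By Lemma \ref{lmm:bea}, each step contributes an error of at most $\eta\omega$. The steps have size $O(\eta)$ and are $(1+C\eta)$-Lipschitz on $\cB_{R+1}$. Hence
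\[
X_k,\tilde x\in\cB_{R+1},\qquad|X_k-\tilde x|\le2\delta\omega .
\]
Let $c$ be the concatenation of the reversal of $\hat S^j|_{[0,t]}$, the path $a_j$, and $\hat W^j|_{[0,t]}$. Then
\[
\|c\|\lesssim1,\qquad\Sig(c)=e^{\theta_t},\qquad\Psi_c(\tilde x)=\Psi^{W^j}_t\big(\Psi_{a_j}(X_{jL})\big).
\]
Let $a$ be the path that Lemma \ref{lmm:homotopy}(i) provides for $\tilde x$ and $c$. By \eqref{eq:Phibound} the map $\Psi_a$ is $2$-Lipschitz. Using both parts of that lemma,
\begin{gather}\label{eq:recursion}
\begin{split}
|\tilde Y_{k\eta}-\Psi_a(X_k)|&\le|\tilde Y_{k\eta}-\Psi_c(\tilde x)|+|\Psi_c(\tilde x)-\Psi_a(\tilde x)|+|\Psi_a(\tilde x)-\Psi_a(X_k)|\\
&\le e^{\lambda\delta}\Delta_j+5\delta\omega .
\end{split}
\end{gather}

For $t=1$ we have $\len(a)\lesssim L^{-1/2}$, with constants that do not depend on $j$. So $a_{j+1}:=a$ satisfies \eqref{eq:len}. Iterating \eqref{eq:recursion} and using $(j+1)\delta\le n\eta+\delta$, we obtain
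\[
\Delta_{j+1}\le e^{\lambda\delta}\Delta_j+5\delta\omega\le\frac{5\omega}{\lambda}e^{\lambda(j+1)\delta}\le\frac{10\,\omega}\lambda e^{\lambda n\eta}\le\cE\le1 ,
\]
and the induction continues. For a general grid time $t$ we have $\len(a)\lesssim L^{-1/2+2\nu}$, so \eqref{eq:Phibound} gives
\[
|\Psi_a(X_k)-X_k|\lesssim\sigma L^{-1/2+2\nu}=\eta L^{2\nu}\le\eta^{1-2\nu}.
\]
Therefore, if all blocks are good, then $|X_k-\tilde Y_{k\eta}|\le\eta^{1-\e}+\cE$ for all $k\le n\wedge\tau_R$. The probability that some block is not good is at most $nL^{-10}\le\eta^2$.

{\bf Step 3:} Return to Brownian motion.

Given the whole past, the law of $W^j$ has relative entropy at most $L^{-1+7\nu}$ with respect to Wiener measure. By convexity the same holds given only $W^0,\dots,W^{j-1}$. The first block contributes nothing, and there are at most $n/L$ others. By the chain rule, the law of $(W^j)_j$ has relative entropy at most $nL^{-2+7\nu}$ with respect to that of independent Brownian motions. By Pinsker's inequality and $L\ge\eta^{-1+\nu}$, the total variation distance is at most $\eta^{1-5\nu}\sqrt n$.

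On an extension of the probability space there are thus independent Brownian motions that coincide with $(W^j)_j$ outside an event of at most this probability. The process $Y$ that they drive solves \eqref{eq:SDE}, by (R3), and it equals $\tilde Y$ when the drivers coincide. The probability in \eqref{eq:main} is at most $\eta^2+\eta^{1-5\nu}\sqrt n\le\eta^{1-\e}\sqrt n$.
\end{proof}

\section{Discussions}\label{sec:disc}

We have shown that one diffusion follows SGD far past the logarithmic time, on any analytic landscape and for any finitely supported noise. We now draw the consequence for saddle points and examine what cannot be improved.

\subsection{Significance for the escape from saddle points}

The end of a plateau in training is naturally marked by the first time that the loss falls below a level $b$. Put
\[
\tau^X=\min\{k:f(X_k)\le b\},\qquad\tau^Y=\min\{k:f(Y_{k\eta})\le b\}.
\]
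The diffusion predicts this time to within $\eta^{-\e}$ iterations, whatever critical points are met on the way. In this sense the escape time of SGD can be obtained from a diffusion approximation, which answers the question raised in \cite{LW}.

\begin{corollary}\label{cor:escape}
Suppose that the condition in Remark \ref{rmk:conf} holds and that $\nabla f\ne0$ on $\{f=b\}\cap\cB_R$. In either situation of Corollary \ref{cor:main}, for small $\eta$ and all $x\in\cB_R$ there is a coupling with
\[
\PP\big(|\tau^X\wedge n-\tau^Y\wedge n|>\eta^{-\e}\big)\le\eta^{1-\e}\sqrt n .
\]
\end{corollary}

\begin{proof}
We may assume $n\le\eta^{-2}$. Use Corollary \ref{cor:main} with $\e/2$, and let $q=\lfloor\eta^{-\e}\rfloor$. There are $b_0,\mu>0$ such that $|\nabla f|^2\ge\mu$ on $\{|f-b|\le2b_0\}\cap\cB_R$. By Taylor's formula and Azuma's inequality, outside an event of probability $\eta^{-2}e^{-cq}$,
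\[
f(X_{k+q})\le f(X_k)-\mu q\eta/2\qquad\text{whenever }1\le k\le n\text{ and }|f(X_k)-b|\le b_0 .
\]
Suppose that this holds and that the coupling succeeds, and let $k=\tau^X\wedge\tau^Y$. If $k=0$ both times vanish, and if $k+q>n$ there is nothing to prove. Otherwise $|f(X_k)-b|\le C\eta^{1-\e/2}$. Both $f(X_{k+q})$ and $f(Y_{(k+q)\eta})$ are then at most $b+C\eta^{1-\e/2}-\mu q\eta/2<b$.
\end{proof}

The classical equation has no such property. Write $x=(y,z)\in\R^2\times\R^2$, and consider the eight equally likely losses
\begin{gather}\label{eq:example}
f_\xi(y,z)=\tfrac12(|y|^2-1)(|z|^2-1)\pm y_iz_j,\qquad i,j\in\{1,2\}.
\end{gather}
The point $x_*=(y_*,z_*)$ with $y_*=z_*=(1,0)$ is a strict saddle of $f$, with Hessian eigenvalues $2,0,0,-2$. Let $\mathcal D$ be the open ball of radius $\frac12$ about $x_*$.

\begin{proposition}\label{prop:classical}
Start from $x_*$ with the losses \eqref{eq:example}. With probability tending to one as $\eta\to0$, SGD leaves $\mathcal D$ within $\lceil\eta^{-1}\log(1/\eta)\rceil$ steps. A solution of \eqref{eq:classical} leaves $\mathcal D$ before time $n\eta$ with probability at most $Cn\eta^2$, for every $n$.
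\end{proposition}

\begin{proof}
Let $u$ be the quadratic form $|y|^2-|z|^2$, and put $h=\frac12-|y|^2|z|^2$. Direct computation gives
\[
\nabla u\cdot\nabla f_\xi=-2u,\qquad\E\,u(\nabla f_\xi-\nabla f)=-u/2,\qquad\E\,u(\nabla f_\xi)=hu .
\]
Consequently
\begin{gather}\label{eq:ustep}
u(X_{k+1})=(1+2\eta)u(X_k)+\eta^2u\big(\nabla f_{\xi_k}(X_k)\big).
\end{gather}
Let $\tau$ be the exit step of SGD and $n_0=\lceil\eta^{-1}\log(1/\eta)\rceil$. Put $\Pi_k=\prod_{i<k}(1+2\eta+\eta^2h(X_i))$ and $M_k=u(X_k)/\Pi_k$. Then $M_{k\wedge\tau}$ is a martingale with increments $O(\eta^2)$, and $\Pi_k=(1+o(1))e^{2k\eta}$ for $k\le n_0\wedge\tau$. At $x_*$ the variable $u(\nabla f_\xi)=z_j^2-y_i^2$ has variance $\frac12$, and $X$ tends to $x_*$ in probability on bounded time intervals. So the predictable quadratic variation of $\eta^{-3/2}M$ at $n_0\wedge\tau$ tends in probability to $\frac12\int_0^\infty e^{-4t}dt=\frac18$. By the martingale central limit theorem, $\eta^{-3/2}M_{n_0\wedge\tau}$ converges in law to $N(0,\frac18)$. On $\{\tau>n_0\}$ we have $|M_{n_0}|\le C\eta^2$. Hence $\PP(\tau>n_0)\to0$.

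For \eqref{eq:classical}, the process $u(Z)$ has no martingale part, since $\nabla u^T\Sigma\nabla u=0$. Its drift is
\[
2u-\frac\eta2u-\frac\eta4\nabla u\cdot\nabla|\nabla f|^2 .
\]
The last term is an antisymmetric polynomial in $|y|^2$ and $|z|^2$, so it is divisible by $u$. Thus $u(Z)=0$ up to the exit from $\mathcal D$. Let
\[
\psi=(|y|^2-1)^2+\big|y/|y|-y_*\big|^2+\big|z/|z|-z_*\big|^2 .
\]
On $\{u=0\}$ we have $\nabla f\cdot\nabla\psi=4|y|^2(|y|^2-1)^2\ge0$, so the drift of $\psi(Z)$ is at most $C\eta$ in $\mathcal D$. Moreover $\psi(x_*)=0$, and $\psi\ge c>0$ on $\{u=0\}\cap\partial\mathcal D$. Optional stopping gives the bound.
\end{proof}

It is known that finite steps break conservation laws of the gradient flow at order $\eta^2$ per step \cite{Kunin,Defect}. The classical equation reproduces the mean of the last term of \eqref{eq:ustep}, but not its fluctuation, and here the fluctuation alone causes the escape. Equation \eqref{eq:SDE} keeps it because the noise fields are modified together with the drift.

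\subsection{Discussion on sharpness}

The accuracy in Theorem \ref{thm:main} cannot be of smaller order than $\eta$. In the first example below, $X_1$ takes finitely many values, while $Y_\eta$ is essentially Gaussian with standard deviation of order $\eta$. The next proposition concerns the failure probability and the horizon. In both parts, $\eta$ is small and $m\ge1$ is arbitrary subject to \eqref{eq:omega}.

\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] Let $f_\xi(x)=-x^2/2-\beta_\xi x$ on $\R$, with $\E\beta_\xi=0$, $\E\beta_\xi^2=1$ and $\E\beta_\xi^3\ne0$. Let $R=1+\max|\beta_\xi|$ and $n=\lceil2\eta^{-1}\log(1/\eta)\rceil$. For some initial point, every coupling satisfies
\[
\PP\Big(\max_{k\le n\wedge\tau_R}|X_k-Y_{k\eta}|>\tfrac12\Big)\ge\frac{\sqrt\eta}{\log(1/\eta)} .
\]
\item[(ii)] Let $f_\xi(y,z)=y^2/2-z^2/2-y^2z$ on $\R^2$ for all $\xi$. There are $c,C>0$, independent of $m$ and $\eta$, such that for some initial point $\tau_R=\infty$, and $|X_k-Y_{k\eta}|\ge c$ for some $k\le Cm\eta^{-1}\log(1/\eta)$.
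\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $(1+\eta)^{-k}X_k\to x+\sqrt\eta\,F$, where $F=\sqrt\eta\sum_{k\ge0}(1+\eta)^{-k-1}\beta_{\xi_k}$. If SGD leaves $[-R,R]$, the side on which it leaves is the sign of this limit.

We have $V^{(m)}_\xi=\kappa(x+\beta_\xi)$ with $\kappa=1+O(\eta)$. Until it meets the cutoff, $Y_t$ is the sum of $e^{\kappa t}(x+\sqrt\eta\,F')$ and a stationary Ornstein--Uhlenbeck process of variance $O(\eta)$, where $F'\sim N(0,\kappa/2)$. So, outside an event of probability $O(\eta)$, the sequence $|Y_{k\eta}|$ exceeds $R+1$ before step $n$, on the side given by the sign of $x+\sqrt\eta\,F'$, and it has not gone further than $\frac14$ on the other side. If the paths also stay within $\frac12$ up to $n\wedge\tau_R$, then $x+\sqrt\eta\,F$ and $x+\sqrt\eta\,F'$ have the same sign.

The expansion of the characteristic function of $F$ gives
\[
\E e^{iF}=\exp\Big(-\frac14-\frac i{18}\sqrt\eta\,\E\beta_\xi^3+O(\eta)\Big).
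\]
Since $\E\sin F'=0$, it follows that
\[
\Big|\int\cos s\,\big(\PP(F>s)-\PP(F'>s)\big)\,ds\Big|=|\E\sin F|\ge c\sqrt\eta .
\]
Both variables are sub-Gaussian, uniformly in $\eta$. So the two probabilities differ by at least $c\sqrt{\eta/\log(1/\eta)}$ at some $s$ with $|s|\le C\sqrt{\log(1/\eta)}$. Take $x=-\sqrt\eta\,s$.

(ii) Both processes are deterministic, and $T(y,z)=(y-\eta y+2\eta yz,\ z+\eta z+\eta y^2)$. The stable curve of $T$ at the origin is $z=-y^2/(3-\eta)+O(y^3)$. Modulo cubic terms, $T^*$ preserves the span of $z$ and $y^2$. Taking the logarithm of its matrix shows that the formal field $V$ is
\[
\dot y=\frac{\log(1-\eta)}\eta\,y+O(|(y,z)|^2),\qquad\dot z=\frac{\log(1+\eta)}\eta\,z+Q\,y^2+O(|(y,z)|^3),
\]
where
\[
Q=\frac{P}{3-\eta},\qquad P=\frac{\log(1+\eta)-2\log(1-\eta)}\eta=\sum_{k\ge0}\frac{2+(-1)^k}{k+1}\eta^k .
\]
The stable curve of $V^{(m)}$ is therefore $z=-(Q^{(m)}/P^{(m)})y^2+O(y^3)$. The remainders for both curves are uniform in $m$ and $\eta$, by Lemma \ref{lmm:bea} and the stable manifold theorem.

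The coefficients of $P$ are positive, so the $m$th coefficient of $Q$ satisfies $Q_m\ge1/(3m+3)$. Moreover $(3-\eta)Q^{(m)}=P^{(m)}-Q_m\eta^{m+1}$. Since $m\le1/\eta$, the coefficients of $y^2$ in the two curves differ by at least $c\eta^{m+2}$.

Start on the stable curve of $T$ at $y=\eta^{m+3}$. The iterates then stay within $O(\eta)$ of the origin. The vertical distance from $Y$ to the stable curve of $V^{(m)}$ is initially at least $c\eta^{3m+8}$, and it grows at an exponential rate of at least $\frac12$ in a small fixed ball about the origin. So $Y$ leaves this ball by time $Cm\log(1/\eta)$.
\end{proof}

By part (i), the failure probability $\eta^{1/2-\e}$ on the escape time scale has the right exponent. By part (ii) and Theorem \ref{thm:main}, for $m\le\eta^{-1+3\e}$ the worst-case lifetime of the equation of order $m$ is $m\eta^{-1}\log(1/\eta)$ steps, up to constants depending on $\e$ and on the losses. In particular, no fixed order goes past the logarithmic scale, and no admissible order lasts longer than $C\eta^{-2}\log(1/\eta)$ steps in general.

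\subsection{Extensions and possible future work}

The gradient structure plays no role in the proof of Theorem \ref{thm:main}. The proof applies unchanged to any iteration $x\mapsto x+\eta F_\xi(x)$ with finitely many analytic or smooth fields, if $\lambda>0$ exceeds the eigenvalues of the symmetric part of $D\,\E F_\xi$ on $\cB_{R+2}$. This includes stochastic gradient descent--ascent, whose mean dynamics can be chaotic.

Several questions remain. The threshold $\eta_0$ depends on $d$ and $N$, and in the analytic case it is not explicit, since $\ell_0$ comes from a Noetherian argument. We do not know whether the factor $\sqrt n$ is needed between the logarithmic scale and $\eta^{-2}$ steps. Sampling from a continuous distribution would require a version of Proposition \ref{prop:block} with infinitely many generators.

\begin{thebibliography}{99}

\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22, 1951.

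\bibitem{LTE} Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{HLLL} W. Hu, C. J. Li, L. Li, and J.-G. Liu. On the diffusion approximation of nonconvex stochastic gradient descent. arXiv:1705.07562.

\bibitem{FGLLL} Y. Feng, T. Gao, L. Li, J.-G. Liu, and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.

\bibitem{LW} L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv preprint, July 2022.

\bibitem{Kifer} Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40, 1981.

\bibitem{BDE} C.-E. Br\'ehier, M. Dambrine, and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.

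\bibitem{LSZH} X. Li, Z. Shen, L. Zhang, and N. He. A Hessian-aware stochastic differential equation for modelling SGD. arXiv:2405.18373.

\bibitem{LWA} Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.

\bibitem{FDD} X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. arXiv:2004.04193.

\bibitem{KW} J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: Bias and trajectory inference. arXiv:2610.14567.

\bibitem{JNGKJ} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{J. ACM}, 68, 2021.

\bibitem{Dud} D. Dudukalov, A. Logachov, V. Lotov, T. Prasolov, E. Prokopenko, and A. Tarasenko. Convergence, sticking and escape: Stochastic dynamics near critical points in SGD. arXiv:2505.18535.

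\bibitem{BG} G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.}, 74, 1994.

\bibitem{HLW} E. Hairer, C. Lubich, and G. Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem{SDBD} S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. In \emph{ICLR}, 2021.

\bibitem{Hairer} M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probab. Theory Related Fields}, 124, 2002.

\bibitem{AC} J. M. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv preprint, 2024.

\bibitem{BGM} S. Banerjee, M. Gordina, and P. Mariano. Coupling in the Heisenberg group and its applications to gradient estimates. \emph{Ann. Probab.}, 46, 2018.

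\bibitem{Davie} A. M. Davie. KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}. Springer, 2014.

\bibitem{FL} G. Flint and T. Lyons. Pathwise approximation of SDEs by coupling piecewise abelian rough paths. arXiv preprint, 2015.

\bibitem{KS} S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, III. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 34, 1987.

\bibitem{GR} R. C. Gunning and H. Rossi. \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.

\bibitem{FV} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{Zaitsev} A. Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.}, 2, 1998.

\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

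\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.

\bibitem{Kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In \emph{ICLR}, 2021.

\bibitem{Defect} The one-step symmetry defect of stochastic gradient descent: Where noise-only diffusion misleads. arXiv:2612.06810.

\end{thebibliography}

\end{document}
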